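# Disjoint Detectors Are Least Favorable: Exact Worst-Case Error Rates for Selecting and Merging Novelty Detectors

Claude

*Autonomous unpublished manuscript*

The following terms are used throughout.

- **Data.** There are $m$ calibration inliers and $n$ test points, of which $n_0$ are inliers. These $m+n_0$ inliers are the *pooled inliers*. Put $\gamma=n/m$ and $\rho=n/(m+n)$.
- **Committees.** The detectors are scores $S_1,\dots,S_K$, with large values suspicious. A fixed collection $\mathcal J$ of nonempty subsets covering $\{1,\dots,K\}$ lists the detectors that may be used together.
- **Regions.** A region is a set $C=\bigcup_{k\in J}\{S_k>t_k\}$, with $J\in\mathcal J$ and $t_k\in[-\infty,\infty]$.
- **Counts.** $M(C)$, $V(C)$ and $R(C)$ count the calibration points, test inliers and test points in $C$. The false discovery proportion is $\mathrm{FDP}=V/(1\vee R)$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.
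- **Rules.** Given $\alpha\in(0,1)$ and an integer $r\ge1$, a region is *feasible* if $\gamma M\le\alpha R$ and $R\ge r$. A *feasible rule* flags a feasible region, chosen in any way, or flags nothing. The *most-discoveries rule* maximizes $R$ over feasible regions.
- **Width.** For independent standard exponential variables $\xi_k$,
$$W=\max_{J\in\mathcal J}\sum_{k\in J}\xi_k,\qquad c=\mathbb EW.$$

## A Detector Sets and Committees

AutoMS [1] runs 83 detectors on the same data and keeps the one with the most discoveries. Its analysis handles their dependence by a union bound. Keeping a single detector can be wasteful: if there are six equally common kinds of outliers and each method sees only one kind, it finds a sixth of them.

This suggests a question. *If the most-discoveries rule may keep several detectors, each with its own threshold, which dependence among the detectors is worst, and how large is the error then?*

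We show that the worst detectors are those whose top-ranked inliers are disjoint. This holds in stochastic order, in finite samples, and for every committee system. It gives the exact worst-case law of the FDP over regions of bounded depth. It also gives a worst-case FDR of
$$\alpha\Big[1+(1+o(1))\sqrt{2c(1+\gamma)/(\alpha r)}\Big]\qquad(c\to\infty,\ c/r\to0).$$

Table 1 lists some widths, with $H_j=1+\dots+1/j$. The six methods in [1] have $K_i=8,20,16,9,10,20$ hyperparameter settings. Tuning and merging all six multiplies the square-root term by only $\sqrt{19.05/5.00}\approx1.95$, compared with keeping one detector.

Table 1: Committee systems and their widths.

| Committees | $c$ | Detector set of [1] |
|---|---|---|
| One detector (AutoMS) | $H_K$ | 5.00 |
| Any $j$ detectors | $j(1+H_K-H_j)$ | 12.51 for $j=3$ |
| One setting of each method | $\sum_iH_{K_i}$ | 19.05 |
| All detectors | $K$ | 83 |

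## B Setting and Earlier Methods

**Assumption 1** (Exchangeability). The $m+n_0$ score vectors $(S_1,\dots,S_K)$ of the pooled inliers are exchangeable.

Ties are allowed, and nothing is assumed about the outliers. The assumption holds for i.i.d. inliers when the detectors are trained on separate data, as in AutoMS-SRS. It does not cover the jackknife version, AutoMS-JK.

Earlier work is of two types: (i) selection of a score, and (ii) FDP bounds that hold at all thresholds.

(1) **AutoMS** [1] builds on the conformal p-values of [2]. Its bound on the relative excess of the FDP contains a term of order $K^{1/2}A_n^{-1/3}$, where the floor $A_n$ corresponds to our $\alpha r$. For the split version, Theorem 2 below replaces this order by $\sqrt{(1+\gamma)H_K/(\alpha r)}$.

(2) **AdaDetect** [3], **OptCS** [4] and **ACS** [5] control the FDR in finite samples with a data-driven score. They use symmetric training, pruning or masking to do so. They do not bound the error of a freely chosen union.

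(3) **Simultaneous bounds along one ranking** are the closest work. Katsevich and Ramdas [6] give linear envelopes by exponential martingales. Gazin, Blanchard and Roquain [7] treat conformal p-values. Song, Jin and Candès [8] calibrate envelopes of general shape by simulating the exact null law.

With several detectors, that law depends on their unknown joint distribution. Adding up one-detector envelopes is valid, but it counts a calibration point once for every detector that flags it. This can multiply the leading term by the committee size. Theorem 1 supplies the law to simulate, with each point counted once.

(4) **Borrowed tools.** Lemma E.2 adapts the shifting technique of extremal set theory [9]. The outliers in Corollary 2 follow the informed adversary of Su [10]. Lemma E.4 is the classical martingale estimate for a random walk maximum, as in [11]. Theorem 1 resembles Slepian's Gaussian comparison [12] in spirit.

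## C Detailed Results on the Worst Detector Set

Call $\varphi(V,M)\ge0$ *monotone* if it is nondecreasing in $V$ and nonincreasing in $M$. It has *depth* $D=L+B$ if it vanishes for $M>L$ and satisfies $\varphi(V,M)=\varphi(V\wedge B,M)$. We study
$$\Phi=\max_C\varphi\big(V(C),M(C)\big).$$

The reference model uses $K$ binary sequences. Choose $J\in\mathcal J$ and an initial segment of each sequence in $J$. Evaluate $\varphi$ at the total numbers of ones and zeros, and take the supremum over all choices. Denote the result by

- $\Phi_{m,\nu}$, if the sequences are $K$ disjoint blocks of length $D$ in a uniformly shuffled string of $\nu$ ones and $m$ zeros;
- $\Phi_\infty$, if they are independent infinite sequences of i.i.d. Bernoulli$(\rho)$ variables.

**Theorem 1** (Least favorable detectors). *Let Assumption 1 hold and let $\varphi$ be monotone.*

*(i) If $\varphi$ has depth $D$, $\nu\ge n_0$ and $KD\le m+\nu$, then*
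$$\mathbb P(\Phi>z)\le\mathbb P(\Phi_{m,\nu}>z)\quad\text{for all }z.$$
*Equality holds if $\nu=n_0$, the pooled inliers have no ties, and the $K$ lists of $D$ top-ranked pooled inliers are disjoint.*

*(ii) With no condition on depth, $\mathbb P(\Phi>z)\le2\,\mathbb P(\Phi_\infty>z)$.*

*(iii) For $K=2$, with no condition on depth, $\Phi$ is stochastically largest when the detectors rank the pooled inliers in opposite orders.*

For $K\ge3$ and depths beyond $(m+\nu)/K$, we obtain the bound (ii) but not the exact worst case.

**Corollary 1** (Exact envelopes). *Let $b\ge0$ be nondecreasing and integer-valued, with $K(L+b(L)+1)\le m+n$. Under Assumption 1, the largest possible value of*
$$\mathbb P\big(V(C)>b(M(C))\text{ for some region with }M(C)\le L\big)$$
*is exactly $\mathbb E\Phi_{m,n}$, where $\varphi=\mathbb I(V>b(M),\,M\le L)$.*

An envelope of any shape is therefore valid for all detector sets exactly when it is valid for one shuffled string. If $\mathbb E\Phi_{m,n}\le\delta$, then flagging any region with $M\le L$ and $b(M)\le\alpha R$ gives $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$.

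**Corollary 2** (Exact worst-case FDP). *Restrict all rules to regions with $M\le L$, where $L<m$. Put $B=r\vee\lceil\gamma L/\alpha\rceil$, suppose $K(L+B)\le m+n_0$, and take*
$$\varphi(V,M)=\frac{V\,\mathbb I(M\le L)}{V\vee r\vee\lceil\gamma M/\alpha\rceil}.$$
*Under Assumption 1, the FDP of every feasible rule is stochastically at most $\Phi_{m,n_0}$. If $n-n_0\ge B$, the most-discoveries rule attains this law for some data distribution satisfying Assumption 1.*

The outliers that attain Corollary 2 depend on the inliers. Theorem 3 below needs no such dependence.

## D Additional Results on Error Rate Control

Put
$$v=\frac{c(1+\gamma)}{\alpha r},\qquad \beta=\frac12\Big(1+\sqrt{v/2}\Big)\sqrt{\frac1m+\frac1n}.$$

**Theorem 2** (Finite-sample control). *Let Assumption 1 hold.*

*(i) Fix $\eta>0$ and $z\ge0$. With probability at least $1-2\,\mathbb P(W>z)$, every region satisfies*
$$V(C)\le(1+\eta)\gamma M(C)+(1+\gamma)\Big(1+\frac1{2\eta}\Big)z.$$

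*(ii) If $\beta<1$, every feasible rule satisfies*
$$\mathrm{FDR}\le\alpha\Big[1+\frac{\sqrt{2v}+v}{1-\beta}\Big].\tag{D.1}$$

To control the FDR at a target level, use any $\alpha$ for which the right side of (D.1) is at most that level. The correction is small when $\alpha r\gg c(1+\gamma)$. The search over regions may be greedy or approximate, since only feasibility is used.

**Theorem 3** (Sharp constant). *Fix $\alpha$ and a rational $\gamma>0$. Let $\mathrm{FDR}^*(\mathcal J,r)$ be the limit superior, as $m,n\to\infty$ with $n/m=\gamma$, of the worst-case FDR of the most-discoveries rule under Assumption 1. Along any sequence of pairs $(\mathcal J,r)$ with $c\to\infty$ and $v\to0$,*
$$\mathrm{FDR}^*(\mathcal J,r)=\alpha\big[1+(1+o(1))\sqrt{2v}\big].$$
*The lower bound holds with i.i.d. inliers, fixed detectors, and a deterministic number of outliers that every detector ranks first.*

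The restriction to unions is necessary.

**Proposition 1** (Other voting rules). *Replace the union by a fixed nonconstant monotone Boolean function of the indicators $\mathbb I(S_k>t_k)$ that is not an OR of some of them. Fix $\alpha$, $\gamma$ and $r$. There are fixed detectors and i.i.d. inliers for which the FDR of the most-discoveries rule tends to $1$ as $m,n\to\infty$.*

## E Proofs

Consider $K$ rankings of a finite set $\Omega$, and let $A_k(a)$ be the first $a$ elements of ranking $k$. A *union* is a set $F=\bigcup_{k\in J}A_k(a_k)$ with $J\in\mathcal J$ and $a_k\ge0$. For labels $\omega\in\{0,1\}^\Omega$, let $V_\omega(F)$ and $M_\omega(F)$ count the ones and zeros in $F$. Define
$$\Psi_D(\omega)=\max\{\varphi(V_\omega(F),M_\omega(F)):F\text{ a union},\ |F|\le D\},\qquad\Psi=\Psi_{|\Omega|}.$$
Both are nondecreasing in $\omega$. The four lemmas used below are proved in Section E.2.

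### E.1 Proof of Theorems

**Proof of Theorem 1.** Lemma E.1 gives $\Phi\le\Psi(\omega)$, where $\omega$ is uniform with $\nu$ ones and independent of the rankings. Condition on the rankings.

(i) We first check that $\Psi=\Psi_D$. This is clear if $\Psi=0$. Otherwise a maximizing union has $M_\omega\le L$. Lowering one $a_k$ by one removes at most one element. So if $V_\omega>B$, we can shrink the union until $V_\omega=B$, and $\varphi$ does not decrease.

By Lemma E.3, $\Psi_D$ is stochastically largest when the top-$D$ lists are disjoint. In that case, the maximum over unions with all $a_k\le D$ has the law of $\Phi_{m,\nu}$. It lies between $\Psi_D$ and $\Psi$, so it equals both. The equality case follows from the last statement of Lemma E.1.

(ii) Take $\nu=n$. Let $p_j$ be the probability that $\Psi>z$ under uniform labels with $j$ ones. It is nondecreasing in $j$. A binomial variable with integer mean has that mean as a median [13], so $N\sim\mathrm{Bin}(m+n,\rho)$ satisfies $\mathbb P(N\ge n)\ge1/2$. By Lemma E.3,
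$$p_n/2\le\mathbb Ep_N\le\mathbb P(\Phi_\infty>z).$$

(iii) Take $\nu=n_0$ and $D=|\Omega|$. Unless ranking 2 is the reverse of ranking 1, it has an adjacent pair ordered as in ranking 1. Exchange that pair using Lemma E.2. Each exchange adds one disagreement, so the process ends at the reverse ranking. $\square$

**Proof of the corollaries.** In Corollary 1, $\varphi$ is monotone with depth $L+b(L)+1$. In Corollary 2 it is monotone with depth $L+B$, and every feasible region with $M\le L$ has $\mathrm{FDP}\le\varphi(V,M)$. Theorem 1(i) gives both upper bounds.

For equality in Theorem 1(i), let the pooled inliers be a random permutation of fixed points with disjoint top lists and no ties. Taking $n_0=n$ proves Corollary 1.

For Corollary 2, let $(V^*,M^*)$ maximize $\varphi$, and put $R^*=V^*\vee r\vee\lceil\gamma M^*/\alpha\rceil$. Place $R^*-V^*\le B$ outliers above all inliers for every detector, and the other outliers below all inliers. Some feasible region then has $R^*$ discoveries. No region with $M\le L$ contains more than $R^*-V^*$ outliers. Hence the rule has $\mathrm{FDP}\ge V^*/R^*=\Phi$. $\square$

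**Proof of Theorem 2.** (i) Put $\lambda=(1+\eta)\gamma$ and $\varphi=(V-\lambda M)^+$. In the reference model, each sequence in a committee can be optimized separately. Thus $\Phi_\infty=\max_J\sum_{k\in J}U_k$, where the $U_k$ are independent copies of the maximum in Lemma E.4. Since $|J|\le c$ for every $J\in\mathcal J$, that lemma gives a coupling with
$$W/\theta-c\le\Phi_\infty\le W/\theta.\tag{E.1}$$
Now apply Theorem 1(ii) and the upper bound on $1/\theta$.

(ii) Take $\eta=\sqrt{v/2}$, and take $\omega$ from Lemma E.1 with $\nu=n$. Draw $N\sim\mathrm{Bin}(m+n,\rho)$ independently. Form $\omega'$ by flipping $N-n$ uniformly chosen zeros if $N>n$, or $n-N$ uniformly chosen ones if $N<n$. Then $\omega'$ is i.i.d. Bernoulli$(\rho)$ and independent of the rankings. Put
$$\Delta=\mathbb E(N-n)^+=\mathbb E(n-N)^+\le\frac12\sqrt{\frac{mn}{m+n}},\qquad\beta_0=\frac{(1+\lambda)\Delta}{n}\le\beta.$$

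Given $\omega$ and the rankings, a one is flipped with probability $\Delta/n$ and a zero with probability $\Delta/m$. The conditional mean of $V_{\omega'}(F)-\lambda M_{\omega'}(F)$ is therefore
$$(1-\beta_0)V_\omega(F)-(\lambda-\beta_0\gamma)M_\omega(F).$$
Let $Z\ge0$ be its maximum over unions. Jensen's inequality, Lemma E.3 and (E.1) give
$$\mathbb EZ\le c/\theta\le\alpha rv\Big(1+\frac1{2\eta}\Big).$$

Both $1-\beta_0$ and $\lambda-\beta_0\gamma$ are positive. By Lemma E.1, every region satisfies $(1-\beta_0)(V-\gamma M)\le\eta\gamma M+Z$. For a feasible region this gives
$$\mathrm{FDP}\le\alpha+\frac{\eta\alpha+Z/r}{1-\beta}.$$
Take expectations and use $\eta+v+v/(2\eta)=\sqrt{2v}+v$. $\square$

**Proof of Theorem 3.** The upper bound is (D.1), since $\beta\to0$ as $m,n\to\infty$.

For the lower bound, fix a small $\epsilon>0$. Let the inliers $(l,x)$ be uniform on $\{1,\dots,K\}\times(0,1)$, and let $S_k(l,x)=x+\mathbb I(l=k)$. Add $T=\lceil(1+\epsilon)(1-\alpha)r\rceil$ outliers whose scores all equal $3$.

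Let $G_{k,i}$, $i\ge0$, count the test inliers between the $i$th and $(i+1)$th calibration points of ranking $k$. As $m,n\to\infty$, any finite set of these counts converges in law to independent geometric variables with mean $\gamma$ and variance $\sigma^2=\gamma(1+\gamma)$. We bound the FDP below using only regions with a bounded value of $M$. These involve finitely many counts, so we may work in the limiting model.

Put
$$R_0=\frac T{1-\alpha},\quad\ell=\frac{\alpha R_0}\gamma,\quad\kappa=\frac{\alpha}{(1-\alpha)\gamma},\quad h=\sigma\sqrt{2c\ell},\quad Y=V-\gamma M.$$
Then $c=o(h)$, $h=o(\ell)$, and $h/R_0\sim\alpha\sqrt{2v/(1+\epsilon)}$.

All regions below contain the outliers, so $\gamma M\le\alpha R$ is equivalent to $M\le\ell+\kappa Y$. Suppose that, for some real $u$, a region has $M=\lfloor\ell+\kappa u\rfloor$ and $Y\ge u$. It meets this inequality and has
$$R\ge R_u:=R_0+\frac u{1-\alpha}-\gamma.$$
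If $R_u\ge r$, the rule makes at least $R_u$ discoveries, of which at most $T$ are outliers. Then
$$\mathrm{FDP}\ge1-\frac T{R_u}=\alpha+(1-\alpha)\frac{R_u-R_0}{R_u}.\tag{E.2}$$

*Step 1: a region with large $Y$.* The product exponential measure satisfies $\operatorname{Var}f\le4\,\mathbb E|\nabla f|^2$ for Lipschitz $f$ [14]. Hence $\operatorname{Var}W\le4\max_J|J|\le4c$, and $W/c\to1$ in probability.

For $s>0$, define
$$\Lambda(s)=\max_C\{Y(C)/h-sM(C)/\ell\}.$$
Apply (E.1) with $\eta=sh/(\gamma\ell)\to0$. Lemma E.4 gives $1/\theta\sim h/(4sc)$, so $\Lambda(s)\to1/(4s)$ in probability. For $0<\delta<s$, a maximizer at $s$ satisfies
$$\frac{\Lambda(s)-\Lambda(s+\delta)}\delta\le\frac M\ell\le\frac{\Lambda(s-\delta)-\Lambda(s)}\delta.$$
Thus $M/\ell\to1/(4s^2)$ and $Y/h\to1/(2s)$ in probability. Choosing $s=1/(2-2\epsilon)$ gives a region $C_1$ with
$$M(C_1)/\ell\to(1-\epsilon)^2,\qquad Y(C_1)/h\to1-\epsilon.$$

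*Step 2: extending it to the feasibility boundary.* Put $u=(1-2\epsilon-6\sqrt\epsilon)h>0$. As a maximizer, $C_1$ ends each of its lists just before a calibration point. Extend one list until $M=\lfloor\ell+\kappa u\rfloor$, again stopping just before a calibration point. This reduces $Y$ by a sum of terms $\gamma-G_{k,i}$ over a window of consecutive indices.

With probability tending to one, the window lies in $[1,2\ell]$ and has length between $\lceil\epsilon\ell\rceil$ and $2\epsilon\ell$. It then contains a multiple of $\lceil\epsilon\ell\rceil$, where we split the sum in two.

Since $G_{k,i}\ge0$ and $\mathbb EG_{k,i}^2\le2\sigma^2$, we have $\mathbb Ee^{t(\gamma-G_{k,i})}\le e^{t^2\sigma^2}$ for $t\ge0$. Fix a list, a splitting point and a direction. By the exponential maximal inequality, some partial sum of at most $2\epsilon\ell$ terms exceeds $3\sqrt\epsilon\,h$ with probability at most
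$$\exp\Big(-\frac{9\epsilon h^2}{8\epsilon\ell\sigma^2}\Big)=e^{-9c/4}.$$

There are at most $4K/\epsilon$ such choices, and $K\le e^c$ because $c\ge H_K$. So, with probability tending to one, the extension reduces $Y$ by at most $6\sqrt\epsilon\,h$ and leaves $Y\ge u$. On this event, (E.2) gives $\mathrm{FDP}\ge\alpha+(1-o(1))u/R_0$.

*Step 3: the remaining event.* Use only list 1, and put
$$Q=\max_{0\le j\le\ell}\sum_{i=1}^j(\gamma-G_{1,i}),\qquad\zeta=\frac Q{1-\alpha}+\gamma.$$
Doob's inequality gives $\mathbb EQ\le2\sigma\sqrt\ell$.

If $\zeta\le\epsilon r$, then $\ell-\kappa Q\ge0$ and $R_0-\zeta\ge r$. Applying (E.2) with $-Q$ in place of $u$ gives $\alpha-\mathrm{FDP}\le\zeta/r$. If $\zeta>\epsilon r$, then $\alpha-\mathrm{FDP}\le1<\zeta/(\epsilon r)$. Therefore
$$\mathbb E(\alpha-\mathrm{FDP})^+=O(r^{-1/2})=o(\sqrt v),$$
where the last step uses $c\to\infty$.

Steps 2 and 3 yield
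$$\mathrm{FDR}^*\ge\alpha+\alpha\sqrt{2v}\,\Big(\frac{1-2\epsilon-6\sqrt\epsilon}{\sqrt{1+\epsilon}}-o(1)\Big).$$
Let $\epsilon\downarrow0$. $\square$

**Proof of Proposition 1.** The Boolean function has a minimal accepting set containing two indices $k,l$. Set the thresholds of its other members to $-\infty$, and those outside it to $+\infty$. Let all points be uniform inliers on $(0,1)$, with $S_k(x)=x$ and $S_l(x)=-x$. Every open interval is then a region.

The labels of the sorted points converge to an i.i.d. Bernoulli$(\rho)$ sequence in finite-dimensional distributions. So, with probability tending to one, some $r$ consecutive points are all test points. They form a feasible region, and every discovery is false. $\square$

### E.2 Some Lemmas

**Lemma E.1** (Random labels). *Let Assumption 1 hold and $\nu\ge n_0$. One can construct $K$ rankings of a set of size $m+\nu$, and independent uniform labels $\omega$ with $\nu$ ones, such that every region $C$ has a union $F$ with*
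$$V(C)\le V_\omega(F),\qquad M(C)\ge M_\omega(F).$$
*If $\nu=n_0$ and there are no ties, regions and unions give the same pairs of counts.*

*Proof.* Reindex the pooled inliers by an independent uniform permutation, and label the test inliers by one. By exchangeability, these labels are uniform and independent of the reindexed scores. Rank by decreasing score, breaking ties by the new index. Every region meets the pooled inliers in a union, and without ties every union arises in this way.

If $\nu>n_0$, append $\nu-n_0$ dummy elements to every ranking. Draw $q$ independently, distributed as the number of non-dummies in a uniform $\nu$-subset of the enlarged set. Always $q\ge n_0$. Change $q-n_0$ uniformly chosen non-dummy zeros to ones, and give label one to exactly $\nu-q$ uniformly chosen dummies. The result is uniform with $\nu$ ones, and no original label has decreased. $\square$

**Lemma E.2** (Exchange). *Let $\omega$ be exchangeable, and let $y$ immediately precede $y'$ in ranking $k$. Suppose every other ranking either puts $y$ before $y'$ or has $y'$ outside its first $D$ places. Exchanging $y$ and $y'$ in ranking $k$ makes $\Psi_D$ stochastically no smaller.*

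*Proof.* By hypothesis, every prefix of length at most $D$ that contains $y'$ also contains $y$. The same then holds for every union of size at most $D$.

Let $a$ be the position of $y$ in ranking $k$, and let $\tau$ transpose $y$ and $y'$. Divide the unions of size at most $D$ into two families.

- $\mathcal F_1$ consists of those having a representation with $k\notin J$ or $a_k\ne a$. They remain unions after the exchange.
- $\mathcal F_2$ consists of the rest. Write such a set as $F=A_k(a)\cup F'$, where $F'$ is the union of its other prefixes. Then $y\notin F'$, since otherwise $F=A_k(a-1)\cup F'\in\mathcal F_1$. Hence also $y'\notin F'$. So $\tau F=A_k(a-1)\cup\{y'\}\cup F'$ is a union after the exchange.

Fix $z$, and let $g_i(\omega)$ indicate that $\varphi>z$ on some member of $\mathcal F_i$. Before the exchange, the indicator of $\Psi_D>z$ is $g_1\vee g_2$. Afterwards it is at least $g_1\vee(g_2\circ\tau)$. Exchangeability gives
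$$\mathbb E[g_1\vee(g_2\circ\tau)]-\mathbb E[g_1\vee g_2]=\tfrac12\,\mathbb E\big[(g_1-g_1\circ\tau)(g_2-g_2\circ\tau)\big].$$

No member of either family contains $y'$ without $y$. Both factors are therefore nonnegative when $\omega_y\ge\omega_{y'}$, and both are nonpositive otherwise. The right side is nonnegative. $\square$

**Lemma E.3** (Separation). *If $\omega$ is exchangeable and $|\Omega|\ge KD$, then $\Psi_D$ is stochastically largest when the top-$D$ lists are disjoint. For i.i.d. Bernoulli$(\rho)$ labels on any finite $\Omega$, $\Psi$ is stochastically at most $\Phi_\infty$.*

*Proof.* Fix $k$. Call an element *fresh* if it lies in no other ranking's top-$D$ list. There are at least $D$ fresh elements. Whenever a non-fresh element immediately precedes a fresh one in ranking $k$, exchange them using Lemma E.2. After finitely many exchanges the fresh elements come first, so the top-$D$ list of ranking $k$ is disjoint from the others.

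Do this for $k=1,\dots,K$ in turn. Each round preserves the disjointness already obtained. By exchangeability, all systems with disjoint top lists give the same law of $\Psi_D$.

For the second statement, put $D=|\Omega|$ and append $(K-1)D$ elements with independent Bernoulli$(\rho)$ labels to every ranking. The original unions have size at most $D$, so the first statement applies. $\square$

**Lemma E.4** (One list). *Let $\eta>0$ and $\lambda=(1+\eta)\gamma$. Let $U$ be the maximum of a random walk from $0$ whose steps are $1$ with probability $\rho$ and $-\lambda$ otherwise. There are $\theta>0$ and a coupling with a standard exponential $\xi$ such that*
$$\frac\xi\theta-1\le U\le\frac\xi\theta,\qquad\frac{1+\gamma}{2\eta}\le\frac1\theta\le(1+\gamma)\Big(1+\frac1{2\eta}\Big).$$

*Proof.* Put $\psi(t)=-\log(1-\gamma(e^t-1))$. On $(0,\log(1+1/\gamma))$, the ratio $\psi(t)/t$ increases from $\gamma$ to infinity. Let $\theta$ solve $\psi(\theta)=\lambda\theta$, which is equivalent to $\rho e^\theta+(1-\rho)e^{-\theta\lambda}=1$.

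The exponential of $\theta$ times the walk is a martingale. It tends to zero because the drift is negative. The walk overshoots a level $z\ge0$ by at most one, so optional stopping gives
$$e^{-\theta(z+1)}\le\mathbb P(U>z)\le e^{-\theta z}.$$
The quantile coupling proves the first claim.

Next, $\psi'(0)=\gamma$ and $\psi''=\psi'(1+\psi')$, so
$$\gamma(1+\gamma)\le\psi''\le(1+1/\gamma)(\psi')^2.$$
Put $x=(1+\gamma)\theta$. The left inequality gives $1+\eta=\psi(\theta)/(\gamma\theta)\ge1+x/2$, which is the lower bound on $1/\theta$.

The upper bound is immediate if $x\ge1$. If $x<1$, the right inequality gives $\psi'(t)\le\gamma/(1-(1+\gamma)t)$ on $[0,\theta]$. Hence
$$1+\eta\le\frac{-\log(1-x)}x\le1+\frac{x}{2(1-x)},$$
which rearranges to $1/x\le1+1/(2\eta)$. $\square$
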